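\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bts}{\ensuremath{\mathtt{bts}}\xspace}
\newcommand{\gbts}{\ensuremath{\mathtt{gbts}}\xspace}
\newcommand{\fps}{\ensuremath{\mathtt{fps}}\xspace}
\newcommand{\fc}{\ensuremath{\mathtt{fc}}\xspace}
\newcommand{\db}{\mathcal{D}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\ts}{\mathcal{T}}
\newcommand{\alg}{\mathfrak{A}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\p}[1]{\mathsf{#1}}

\title{Bounded Treewidth Rulesets Have\\ Finitely Controllable Reformulations}
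\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of existential rules is \emph{finitely controllable} (\fc) if, over every database, each Boolean conjunctive query (CQ) that it does not entail has a finite countermodel. Ostropolski-Nalewaja and Thomazo showed that bounded treewidth sets (\bts) need not be \fc. We ask when other rules can give the same answers and be \fc. A \emph{reformulation} of a ruleset reads the same databases and entails the same Boolean CQs, except that the queries are posed over a disjoint copy of the signature. It may use auxiliary predicates. Rules and queries contain no constants.

We prove that every \bts ruleset has an \fc reformulation, which can be computed from it, and that this fails without the copy of the signature. More generally, a finite-partitionwidth ruleset has an \fc reformulation if and only if, in each of its chases, every binary CQ that defines arbitrarily large tournaments also defines a loop. Both results rest on an exact characterization of the entailment relations, between databases and Boolean CQs over disjoint signatures, that \fc rulesets define.
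\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is what \emph{existential rules} can express when they are required to be \emph{finitely controllable}.

\subsubsection*{Existential Rules in the Finite}
A database $\db$ and a ruleset $\rs$ entail a query $q$ if all their models satisfy $q$. The chase reduces this question to a single model, which is often infinite. If the world being described is finite, only finite models should count, and more queries may become entailed. A ruleset is finitely controllable (\fc) if this never happens. For such rulesets the chase is also correct for the finite semantics, and query entailment is decidable.

\subsubsection*{Classes of Existential Rules}
Decidability can also come from the shape of universal models. \emph{Bounded treewidth sets} (\bts) have a universal model of finite treewidth over each database~\cite{Baget2011}. They include the chase-terminating rulesets and the guarded family. \emph{Finite-cliquewidth sets}~\cite{Feller2023} allow dense universal models, such as transitive closures. Both classes are contained in the class of \emph{finite-partitionwidth sets} (\fps)~\cite{Feller2025}.

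\subsubsection*{Finite Controllability and Expressive Power}

\noindent\textbf{FC and Bounded Treewidth Sets.}
Inclusion dependencies~\cite{Rosati2011}, guarded rules~\cite{Barany2014} and sticky rules~\cite{Gogacz2017} are \fc. In contrast, Ostropolski-Nalewaja and Thomazo~\cite{Source} recently gave three rules that are \bts but not \fc. Their result concerns the rules as written. It does not tell us whether the answers that these rules give are incompatible with finite models.

\medskip\noindent\textbf{FC and Expressive Power.}
Existential rules express all recursively enumerable queries that are closed under homomorphisms~\cite{Rudolph2015}, and chase-terminating rules express all decidable ones~\cite{Bourgaux2021}. In these results the ruleset is built for one query, whereas an ontology has to serve all queries at once. Expressive power in the latter sense has been characterized for several rule languages under the unrestricted semantics~\cite{Zhang2016,Zhang2021}. We know of no such characterization for \fc rulesets.

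The greedy subclass \gbts of \bts translates into weakly frontier-guarded rules~\cite{Rudolph2014}. This cannot work for all of \bts, whose data complexity is arbitrarily high~\cite{Bourgaux2021}. Terminating rules are no substitute either, since no finite instance satisfies the same CQs as an infinite path.

\medskip\noindent\textbf{FC and Tournaments.}
A chase that contains arbitrarily large tournaments and no loop rules out \fc. Larroque, Ostropolski-Nalewaja and Thomazo~\cite{Larroque} studied this obstruction and excluded it for first-order rewritable rulesets. On the graph-theoretic side, Ne\v{s}et\v{r}il and Ossona de Mendez proved that classes of bounded expansion have \emph{all restricted dualities}: the members that avoid a connected CQ all map into one finite structure that avoids it~\cite[Theorem~20]{Nesetril}. This does not apply to dense universal models.

\subsubsection*{Our Contribution}
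We allow the rules to be replaced, provided that the answers to all Boolean CQs stay the same. Queries are then posed over a disjoint copy of the signature, so that the data and query signatures are disjoint, as in~\cite{Zhang2016}. We call the new ruleset a \emph{reformulation}.
\begin{itemize}
\item Every \bts ruleset has an \fc reformulation, and one can compute it (Theorem~\ref{thm:main}). The reformulation is \fc for all databases and queries, including those that use its auxiliary predicates. The copy of the signature cannot be avoided (Proposition~\ref{prop:copy}).
\item An \fps ruleset has an \fc reformulation exactly when no binary CQ defines arbitrarily large tournaments without a loop in any of its chases (Theorem~\ref{thm:fps}).
\item Over disjoint data and query signatures, \fc rulesets define exactly the monotone, decidable entailment relations in which each non-entailment is witnessed by a computable finite instance (Theorem~\ref{thm:capture}). That instance has to satisfy the entailed queries, but it need not satisfy any rule.
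\end{itemize}

\section{Preliminaries}\label{sec:prelims}

\paragraph{Atoms and instances.}
Predicates have positive arity and signatures are finite. An \emph{instance} is a set of atoms over constants and nulls. A \emph{database} is a finite instance without nulls. We write $I\to J$ if some map on terms sends every atom of $I$ to an atom of $J$. Such a \emph{homomorphism} need not fix constants. We write $I\leftrightarrow J$ if $I\to J$ and $J\to I$. The direct product of instances is $I\times J$, and $[n]=\{0,\dots,n\}$.

\paragraph{Queries.}
A CQ is an existentially quantified non-empty conjunction of atoms over variables. It is Boolean unless free variables are displayed, and we identify it with its set of atoms. A CQ holds in $I\times J$ if and only if it holds in both factors.

\subsection{Existential Rules}
A \emph{rule} has the form $B(\vec x,\vec y)\to\exists\vec z\,H(\vec y,\vec z)$, where $B$ and $H$ are non-empty conjunctions of atoms over variables. It is \emph{Datalog} if $\vec z$ is empty. Rulesets are finite. A \emph{trigger} is a rule together with a match of its body, and it is \emph{active} if the match does not extend to the head. A \emph{derivation} applies triggers one at a time, using fresh nulls for $\vec z$. An instance derived from $\db$ with $\rs$ maps into every instance $J$ that satisfies $\rs$ and has $\db\to J$.

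We write $\db,\rs\models q$ if $q$ holds in every model of $\db$ and $\rs$. Equivalently, $q$ holds in a \emph{universal model}, that is, a model that maps into all models by homomorphisms fixing the constants. The chase $\p{Ch}(\db,\rs)$ is one.

\begin{definition}
A ruleset $\sr$ is \fc if, for every database $\bb$ and CQ $q$ over any signature with $\bb,\sr\not\models q$, some finite model of $\bb$ and $\sr$ falsifies $q$.
\end{definition}

For a signature $\Sigma$, let $\Sigma'=\{P'\mid P\in\Sigma\}$ be a disjoint copy, and let $q'$ be $q$ with all predicates primed.

\begin{definition}
Let $\rs$ be a ruleset over $\Sigma$. A \emph{reformulation} of $\rs$ is a ruleset $\sr$, over any signature, such that for all databases $\db$ and CQs $q$ over $\Sigma$,
\[
\db,\rs\models q\quad\Longleftrightarrow\quad\db,\sr\models q'.
\]
\end{definition}

The signature $\Sigma$ may contain predicates that $\rs$ does not use. A bounded number of answer variables can therefore be handled by marking the answer tuple with unary predicates.

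\subsection{Width and Tournaments}
A ruleset is \bts if, with each database, it has a universal model whose Gaifman graph has finite treewidth.

Let $T=\{0,1\}^*$ be the infinite binary tree. An instance over $\Sigma$ is \emph{tree-interpretable} if it is isomorphic to $\{P(\vec t)\mid T\models\psi_P(\vec t)\}$, for some monadic second-order (MSO) formulas $\psi_P$ and some labelling of $T$ by finitely many unary predicates. These are the countable instances of finite partitionwidth, and they include those of finite treewidth or finite cliquewidth~\cite{Blumensath2006,Feller2025}. Accordingly, a ruleset is \fps if it has a tree-interpretable universal model with each database.

\begin{definition}
An instance $U$ \emph{closes tournaments} if the following holds for every CQ $\varphi(x,y)$. If for each $n$ there are terms $a_1,\dots,a_n$ with $U\models\varphi(a_i,a_j)$ for all $i<j$, then $U\models\exists x\,\varphi(x,x)$.
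\end{definition}

Large tournaments contain large transitive ones, so the restriction to $i<j$ loses nothing. The property depends only on the Boolean CQs that hold in $U$.

\section{The Reformulation}\label{sec:construction}

\begin{theorem}\label{thm:main}
There is an algorithm that, given $\Sigma$ and a ruleset $\rs$ over $\Sigma$, computes a reformulation $\rs^*$ of $\rs$. If $\rs$ is \bts, then $\rs^*$ is \fc.
\end{theorem}

\begin{theorem}\label{thm:fps}
For an \fps ruleset $\rs$ over $\Sigma$, the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $\rs^*$ is \fc;
\item $\rs$ has an \fc reformulation;
\item $\p{Ch}(\db,\rs)$ closes tournaments for every database $\db$ over $\Sigma$.
\end{enumerate}
The implication from (ii) to (iii) holds for every ruleset.
\end{theorem}

For example, the rules $\p E(x,y)\to\exists z\,\p E(y,z)$ and $\p E(x,y)\wedge\p E(y,z)\to\p E(x,z)$ form a finite-cliquewidth set~\cite{Feller2023}. They violate (iii), so they have no \fc reformulation, although their query entailment is decidable.

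Both theorems come from one construction. Fix disjoint signatures $\Sigma$ and $\Gamma$, and a relation $\vdash$ between databases over $\Sigma$ and CQs over $\Gamma$. Call $\vdash$ \emph{monotone} if $\emptyset\vdash q$ never holds, and if $\db_1\vdash q$ and $\db_1\to\db_2$ imply $\db_2\vdash q$. A \emph{separator} for $(\db,q)$ is a finite instance over $\Gamma$ that falsifies $q$ and satisfies every CQ $\hat q$ with $\db\vdash\hat q$. A \emph{separating procedure} is a program that, on input $(\db,q)$, answers ``yes'' if $\db\vdash q$, and otherwise returns a separator or runs forever.

\begin{theorem}\label{thm:capture}
The following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item there is an \fc ruleset $\sr$ such that, for all $\db$ over $\Sigma$ and $q$ over $\Gamma$, we have $\db\vdash q$ if and only if $\db,\sr\models q$;
\item $\vdash$ is monotone and has a separating procedure that always halts.
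\end{enumerate}
\end{theorem}

Until the end of Section~\ref{sec:fc} we assume that $\vdash$ is monotone, that $\alg$ is a separating procedure, and that for each $\db$ some instance $U(\db)$ satisfies exactly the CQs $q$ with $\db\vdash q$. From $\alg$ we compute a ruleset $\sr$. It defines $\vdash$ (Corollary~\ref{cor:answers}), and it is \fc if $\alg$ always halts (Proposition~\ref{prop:fc}).

The intuition is as follows. The chase builds an infinite chain of \emph{stages}. Stage $n$ computes a finite upper approximation $M_n$ and a finite lower approximation $C_n$ of $U(\db)$, and outputs
\[
M_1\times\dots\times M_n\times C_n .
\]
The factors $M_i$ have no effect on the answers. They matter in a finite model, where the chain enters a loop after some stage $K$ and the computations on the loop are meaningless. Whatever the loop outputs still maps into $M_1\times\dots\times M_K$, and for large $K$ this product satisfies no small unwanted query.

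\subsection{The Approximations}
Decode each number $n$, in time polynomial in $n$, as a pair $(\db_n,q_n)$, so that up to renaming every pair occurs infinitely often. Run $\alg$ on this pair for $n$ steps. Call $n$ \emph{positive} if the answer is ``yes'' and \emph{negative} if a separator is returned, provided that $\db_n$, $q_n$ and the separator each have at most $n+1$ terms. In these cases rename their terms into $[n]$. In all other cases reset $\db_n$ to $\emptyset$. Define
\begin{align*}
M_n(\db)&=\begin{cases}\text{the separator}&\text{if $n$ is negative and $\db\to\db_n$,}\\ \text{all $\Gamma$-atoms over $[n]$}&\text{otherwise,}\end{cases}\\
C_n(\db)&=\begin{cases}q_n&\text{if $n$ is positive and $\db_n\to\db$,}\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}

\begin{lemma}\label{lem:approx}
We have $C_n(\db)\to U(\db)$. If $\db\vdash q$, then $q$ holds in $M_n(\db)$ for all $n$ and in $C_n(\db)$ for infinitely many $n$. If $\db\not\vdash q$ and $\alg$ always halts, then $q$ fails in $M_n(\db)$ for infinitely many $n$.
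\end{lemma}
\begin{proof}
If $n$ is positive and $\db_n\to\db$, then $\db\vdash q_n$, so $q_n\to U(\db)$. If $\db\vdash q$ and $\db\to\db_n$, then $\db_n\vdash q$, so a separator for $(\db_n,q_n)$ satisfies $q$. The two claims about infinitely many $n$ are witnessed by the sufficiently large codes of $(\db,q)$.
\end{proof}

The approximations can be computed by rules that have a terminating derivation on every input. Let
\[
L_n=\{\p{First}(0),\p{Last}(n)\}\cup\{\p{Next}(i,i+1)\mid i<n\}.
\]

\begin{lemma}\label{lem:tests}
From $\alg$ one can compute a ruleset $\ts$, whose predicates include $\p{Up}_P$ and $\p{Low}_P$ for $P\in\Gamma$, such that:
\begin{enumerate}[label=(T\arabic*),nosep]
\item No predicate of $\Sigma$ occurs in a head, and no predicate of $\Gamma$ occurs at all.
\item From every finite instance, some finite derivation reaches an instance that satisfies $\ts$.
\item Let $J$ be reached in this way from $L\cup\db$, where $\db$ is over $\Sigma$ and $L$ is over $\{\p{First},\p{Next},\p{Last}\}$. Then the instances $\{P(\vec c)\mid\p{Up}_P(\vec c)\in J\}$ and $\{P(\vec c)\mid\p{Low}_P(\vec c)\in J\}$ contain only terms of $L$. If $L\leftrightarrow L_n$, they are homomorphically equivalent to $M_n(\db)$ and $C_n(\db)$, respectively.
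\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
Datalog rules perform the polynomial-time computation on $L_n$. Two existential rules generate the partial assignments between $[n]$ and the terms of $\db$, and these suffice to test $\db\not\to\db_n$ and $\db_n\to\db$. Appendix~\ref{apx:tests} gives the full proof.
\end{proof}

\subsection{The Rules}
The ruleset $\sr$ has four groups of rules, instantiated for all $A\in\Sigma$ and $P\in\Gamma$. The first argument of an atom is its \emph{owner}, except that atoms over $\Sigma\cup\Gamma\cup\{\p{Dom}\}$ have no owner.

\paragraph{Test rules.}
In each rule of $\ts$, give every atom that is not over $\Sigma$ an additional first argument $t$, and add $\p{Cell}(t,t)$ to the body. The extended predicates keep their names and are called \emph{test predicates}.

\paragraph{Stage rules.}
A \emph{stage} is a term $t$ with $\p{Cell}(t,t)$. If $\p{Prev}(t,s)$, then $s$ is a \emph{predecessor} of $t$. A term has \emph{depth} $n$ if a $\p{Prev}$-walk of length $n$ leads from it to a term in $\p{Zero}$. The following rules build the chain and supply each stage with the input of its tests.
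\begin{align}
A(\vec x)&\to\exists z,v\;\p{Zero}(z)\wedge\p{Cell}(z,z)\wedge\p{Node}(z,v)\notag\\
&\qquad\qquad{}\wedge\textstyle\bigwedge_{P\in\Gamma}\p V_P(z,v,\dots,v)\tag{s1}\\
\p{Cell}(s,s)&\to\exists t\;\p{Prev}(t,s)\tag{s2}\\
\p{Prev}(t,s)&\to\p{Cell}(t,t)\wedge\p{Cell}(s,s)\tag{s3}\\
\p{Cell}(t,x)\wedge\p{Prev}(x,y)&\to\p{Cell}(t,y)\tag{s4}\\
\p{Cell}(t,x)\wedge\p{Zero}(x)&\to\p{On}(t,x)\wedge\p{First}(t,x)\tag{s5}\\
\p{On}(t,x)\wedge\p{Prev}(y,x)\wedge\p{Cell}(t,y)&\to\p{On}(t,y)\wedge\p{Next}(t,x,y)\tag{s6}\\
\p{On}(t,t)&\to\p{Last}(t,t)\tag{s7}\\
\p{Cell}(t,t)&\to\p{Same}(t,t,t)\tag{s8}\\
\p{Same}(t,x,y)\wedge\p{Prev}(x,x')\wedge\p{Prev}(y,y')&\to\p{Same}(t,x',y')\tag{s9}
\end{align}

\paragraph{Product rules.}
The predicates $\p V_P$ store the product of the upper approximations.
\begin{align}
\p{Node}(s,v)\wedge\p{Prev}(t,s)\wedge\p{Cell}(t,c)&\to\exists u\;\p{Ext}(t,v,c,u)\wedge\p{Node}(t,u)\tag{p1}\\
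\p V_P(s,\vec v)\wedge\p{Prev}(t,s)\wedge\p{Up}_P(t,\vec c)\wedge\textstyle\bigwedge_i\p{Ext}(t,v_i,c_i,u_i)&\to\p V_P(t,\vec u)\tag{p2}\\
\p{Node}(t,v)\wedge\p{Cell}(t,c)&\to\exists u\;\p{Out}(t,v,c,u)\tag{p3}\\
\p V_P(t,\vec v)\wedge\p{Low}_P(t,\vec c)\wedge\textstyle\bigwedge_i\p{Out}(t,v_i,c_i,u_i)&\to P(\vec u)\tag{p4}
\end{align}

\paragraph{Limit rules.}
A \emph{limit} is a term in $\p{Lim}$, and all other terms are \emph{ordinary}. A stage becomes a limit if it lies on a cycle, has two depths, or follows a limit. At a limit every test succeeds and no new null is needed.
\begin{align}
Q(x_1,\dots,x_r)&\to\textstyle\bigwedge_i\p{Dom}(x_i)\tag{$\ell$0}\\
\p{Cell}(t,x)\wedge\p{Prev}(x,t)&\to\p{Lim}(t)\tag{$\ell$1}\\
\p{Same}(t,x,y)\wedge\p{Zero}(x)\wedge\p{Prev}(y,y')\wedge\p{On}(t,y')&\to\p{Lim}(t)\tag{$\ell$2}\\
\p{Lim}(s)\wedge\p{Prev}(t,s)&\to\p{Lim}(t)\tag{$\ell$3}\\
\p{Dom}(x)&\to\exists t\;\p{Lim}(t)\tag{$\ell$4}\\
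\p{Lim}(t)&\to\p{Prev}(t,t)\tag{$\ell$5}\\
\p{Lim}(t)\wedge\textstyle\bigwedge_i\p{Dom}(x_i)&\to Q(t,\vec x)\tag{$\ell$6}\\
\p{Lim}(t)\wedge\p{Dom}(v)\wedge\p{Dom}(c)&\to\p{Ext}(t,v,c,v)\wedge\p{Out}(t,v,c,v)\tag{$\ell$7}\\
\p{Lim}(t)\wedge P(\vec x)&\to\p V_P(t,\vec x)\tag{$\ell$8}
\end{align}
In ($\ell$0), $Q$ ranges over all predicates of $\sr$. In ($\ell$6), it ranges over $\p{Cell}$, $\p{On}$, $\p{Same}$, $\p{Node}$ and the test predicates. Rule (s9) is adapted from the counterexample of~\cite{Source}, and limits are similar in spirit to the emergency brake of~\cite{Bourgaux2021}.

\subsection{The Shape of the Chase}
Let $\bb$ be a database over any signature, and let $\db$ be its $\Sigma$-part. If $\bb$ uses no predicate of $\sr$, it is its own finite universal model, so assume otherwise.

Apply (s1) once if $\db\neq\emptyset$. Apply ($\ell$0), and then apply ($\ell$4) once, creating a fresh limit $w$. Close the result under the Datalog rules of $\sr$, and call this finite instance $G$. By (s3), (s4) and ($\ell$1), no ordinary term of $G$ lies on a $\p{Prev}$-cycle. By ($\ell$3), predecessors of ordinary terms are ordinary.

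To \emph{process} an ordinary term $t$ means to apply the following rules, for this value of the variable $t$ only:
\begin{enumerate}[nosep]
\item (s4)--(s9), exhaustively;
\item if $t$ is a stage, the test rules, following (T2) on $\db$ and the test atoms owned by $t$;
\item (p1)--(p4) in this order, where (p1) and (p3) are applied once for each matching triple $(t,v,c)$.
\end{enumerate}
A null $u$ created in the last step is a \emph{product null}, and $v$ is its \emph{parent}.

Let $J_0$ result from processing the ordinary terms of $G$, predecessors first. Call the ordinary stages of $G$ \emph{seeds}, and put $s^0=s$ for each seed $s$. To obtain $J_i$ from $J_{i-1}$, use (s2) and (s3) to create for each seed $s$ a fresh stage $s^i$ with predecessor $s^{i-1}$, and process it. The \emph{height} of a term is the least $i$ such that it occurs in $J_i$. Let $I_K$ be the closure of $J_K$ under the Datalog rules of $\sr$, and let $I_\infty=\bigcup_K I_K$.

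For $t=s^i$ with $i\geq1$, let $V(t)=\{P(\vec v)\mid\p V_P(t,\vec v)\in J_i\}$, and define $\mathit{Up}(t)$ and $\mathit{Low}(t)$ in the same way. Let $O(t)$ be the set of atoms produced by (p4) when $t$ is processed.

\begin{lemma}\label{lem:shape}
For every $K\geq1$, the instance $I_K$ is finite and has the same limits as $G$. Moreover:
\begin{enumerate}[label=(I\arabic*),nosep]
\item $I_K$ satisfies $\sr$, except for (s2) at the stages $s^K$.
\item An atom owned by an ordinary term of height $i$ contains neither $w$ nor a term of height above $i$.
\item If $t$ is a limit and $\p{Ext}(t,v,c,u)$ or $\p{Out}(t,v,c,u)$ contains a term of positive height, then $u=v$.
\item If an atom $P(\vec u)$ over $\Gamma$, or an atom $\p V_P(t,\vec u)$ with $t$ a limit, contains a term of positive height, then $P(\vec u)\in O(s^i)$ for some seed $s$ and some $i\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
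Let $t=s^i$ with $i\geq1$. As $t$ is fresh, every atom it owns comes from the rules. Its cells, meaning the terms $x$ with $\p{Cell}(t,x)$, are the terms reachable from $t$ along $\p{Prev}$. The atom $\p{On}(t,x)$ holds for the cells that have a depth. The atom $\p{Same}(t,x,y)$ holds when walks of equal length lead from $t$ to $x$ and to $y$. So ($\ell$2) applies to $t$ exactly if $t$ has two different depths. In that case $s$ has two depths, and the same rules would have made $s$ a limit in $G$. Rules ($\ell$1) and ($\ell$3) do not apply to $t$ either. The ordinary terms of $G$ acquire no new $\p{Cell}$-, $\p{On}$- or $\p{Same}$-atoms, and no term of $G$ acquires a predecessor. So they also remain ordinary.

Once an ordinary term $t$ is processed, the rules used in processing are satisfied for this value of $t$. Their bodies can match only $\Sigma$-atoms, atoms owned by $t$ or its predecessors, and $\p{Zero}$- and $\p{Prev}$-atoms owned by terms that already exist. No such atom is added later. Hence these rules stay satisfied, and $I_K\setminus J_K$ consists of $\p{Dom}$-atoms, $\Gamma$-atoms and atoms owned by limits. At limits, the existential rules are satisfied thanks to ($\ell$5)--($\ell$7). One application each satisfies (s1) and ($\ell$4). This proves (I1). The same description of the bodies gives (I2), since $w$ is a predecessor only of itself.

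The $\p{Ext}$- and $\p{Out}$-atoms owned by limits come from $\bb$ or from ($\ell$7), which gives (I3).

Property (I4) holds in $J_K$, and ($\ell$8) preserves it. Consider (p2) or (p4) with $t$ a limit and some $u_j$ of positive height. By (I3), $v_j=u_j$. The $\p V_P$-atom of the body is owned by a term of $G$, and by (I2) that term is a limit. By induction $P(\vec v)\in O(s^i)$ for some $s$ and $i\geq 1$. All of $\vec v$ then has positive height, so $\vec u=\vec v$ by (I3).
\end{proof}

By (I1), $I_\infty$ is a model of $\bb$ and $\sr$. Each $I_K$ is derived from $\bb$. Hence $\bb,\sr\models q$ if and only if $I_\infty\models q$.

\begin{lemma}\label{lem:products}
Let $s$ be a seed and $i\geq1$. Then
\[
V(s^{i+1})\cong V(s^i)\times\mathit{Up}(s^{i+1})\qquad\text{and}\qquad O(s^i)\cong V(s^i)\times\mathit{Low}(s^i),
\]
and in both cases the parent map is the first projection. If $s$ has no depth, then $\mathit{Up}(s^i)=\emptyset$. Otherwise $s$ has a unique depth $d$, and $\mathit{Up}(s^i)\leftrightarrow M_{d+i}(\db)$ and $\mathit{Low}(s^i)\leftrightarrow C_{d+i}(\db)$.
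\end{lemma}
\begin{proof}
The tests at $s^i$ start from $L\cup\db$, where $L$ is produced by (s5)--(s7). The terms of $L$ are cells of $s^i$, so by (T3) the two isomorphisms can be read off (p1)--(p4). If $s$ has no depth, then no cell of $s^i$ has one, and $L$ is empty. Otherwise the depth $d$ is unique by ($\ell$2). Every cell of $s^i$ then has at most one depth, which is at most $d+i$. Taking depths gives $L\to L_{d+i}$, and a walk from $s^i$ to $\p{Zero}$ gives $L_{d+i}\to L$. Now apply (T3).
\end{proof}

\begin{corollary}\label{cor:answers}
For all $\db$ over $\Sigma$ and $q$ over $\Gamma$, we have $\db,\sr\models q$ if and only if $\db\vdash q$.
\end{corollary}
\begin{proof}
Both sides are false for $\db=\emptyset$. Otherwise take $\bb=\db$. The only seed is the null $z$ created by (s1). It is fresh and has depth $0$, so the proof of Lemma~\ref{lem:products} also covers $i=0$, with $V(z)$ consisting of all $\Gamma$-atoms on one term. The only limit is $w$. Its only predecessor is $w$, and its $\p{Ext}$- and $\p{Out}$-atoms come from ($\ell$7), so it contributes no new $\Gamma$-atom. The $\Gamma$-part of $I_\infty$ is therefore the disjoint union of the instances
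\[
O(z^i)\leftrightarrow M_1(\db)\times\dots\times M_i(\db)\times C_i(\db)\qquad(i\geq0).
\]
By Lemma~\ref{lem:approx}, this union maps into $U(\db)$ and satisfies every $q$ with $\db\vdash q$.
\end{proof}

\section{Why \texorpdfstring{$\sr$}{S} Is Finitely Controllable}\label{sec:fc}

We keep the arbitrary database $\bb$ and the notation above. To get a finite model, we let every chain continue into $w$. For $K\geq1$, let $F_K$ be $I_K$ together with the following atoms, for every seed $s$:
\begin{itemize}[nosep]
\item $\p{Prev}(w,s^K)$;
\item $P(\vec u)$ and $\p V_P(t,\vec u)$, for all $P(\vec u)\in V(s^K)$ and all limits $t$.
\end{itemize}

\begin{lemma}\label{lem:model}
$F_K$ is a finite model of $\bb$ and $\sr$.
\end{lemma}
\begin{proof}
Rule (s2) now holds everywhere, so by (I1) it suffices to check matches that use a new atom. Rules (s3), ($\ell$0), ($\ell$3) and ($\ell$8) clearly hold. In any other rule, such a match sends the variable $t$ to a limit, because $w$ occurs in no atom with an ordinary owner and ordinary terms have ordinary predecessors. The head then holds by ($\ell$6) and ($\ell$7), or is $\p{Lim}(t)$, unless the rule is (p2) or (p4). In these two cases $P(\vec v)\in V(s^K)$ for some seed $s$. Then $\vec u=\vec v$ by (I3), and the head is one of the new atoms.
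\end{proof}

\begin{lemma}\label{lem:converge}
Assume that $\alg$ always halts. For every $k$ there is $K_0\geq1$ such that, for every seed $s$, each CQ with at most $k$ variables that holds in $V(s^{K_0})$ also holds in $I_\infty$.
\end{lemma}
\begin{proof}
There are finitely many seeds and, up to renaming, finitely many such CQs over $\Gamma$. Also $V(s^{i+1})\to V(s^i)$. So it suffices to show that a CQ $q$ that holds in all $V(s^i)$ holds in $I_\infty$. By Lemma~\ref{lem:products}, $s$ then has a depth $d$, and $q$ holds in $M_n(\db)$ for all $n\geq d+2$. By Lemma~\ref{lem:approx}, $\db\vdash q$, and so $q$ holds in $C_{d+i}(\db)$ for some $i\geq1$. Hence $q$ holds in $V(s^i)\times\mathit{Low}(s^i)\cong O(s^i)$.
\end{proof}

A query may also inspect the auxiliary atoms of $F_K$. However, a small query misses some height, and the part of its match beyond that height can be moved to the limit $w$ of $I_\infty$.

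\begin{proposition}\label{prop:fc}
If $\alg$ always halts, then $\sr$ is \fc.
\end{proposition}
\begin{proof}
Let $q$ be a CQ with $k$ variables, over any signature. Take $K_0$ from Lemma~\ref{lem:converge}, and let $K=K_0+k$. By Lemma~\ref{lem:model}, it suffices to show that $F_K\models q$ implies $I_\infty\models q$.

Let $W$ be the set of terms used by a match of $q$ in $F_K$. As $|W|\leq k$, some $g\in\{K_0,\dots,K\}$ is not the height of any term in $W$. Call a term of $W$ \emph{deep} if its height exceeds $g$.

For a deep product null $u$ on the chain of a seed $s$, let $\pi(u)$ be the iterated parent of $u$ that (p1) created at $s^{K_0}$. These at most $k$ terms $\pi(u)$ induce a subinstance of $V(s^{K_0})$. By Lemma~\ref{lem:converge}, it has a homomorphism $\theta_s$ into $I_\infty$. Let $\theta_s$ send to $w$ those $\pi(u)$ that occur in no atom of the subinstance. For $u\in W$ define
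\[
f(u)=\begin{cases}u&\text{if $u$ is not deep,}\\ \theta_s(\pi(u))&\text{if $u$ is a deep product null on the chain of $s$,}\\ w&\text{if $u$ is any other deep term.}\end{cases}
\]
Parent maps are homomorphisms by Lemma~\ref{lem:products}. Hence, for tuples $\vec u$ over $W$,
\begin{equation}\label{eq:star}
P(\vec u)\in V(s^i)\cup O(s^i)\text{ with }i>g\quad\Longrightarrow\quad P(f(\vec u))\in I_\infty.
\end{equation}

We show that $f(\alpha)\in I_\infty$ for every atom $\alpha\in F_K$ over $W$. Each atom of $F_K\setminus I_K$ has a term of height $K$, and such a term is deep if it lies in $W$. So if $\alpha$ has no deep term, then $f(\alpha)=\alpha\in I_K$.

Suppose that $\alpha$ has a deep term. If $\alpha$ is a $\p{Dom}$-atom, use ($\ell$0). If it is over $\Gamma$, then (I4) and the definition of $F_K$ allow us to use~\eqref{eq:star}. Otherwise $\alpha$ has an owner $t$, and its predicate is neither $\p{Zero}$ nor $\p{Lim}$. By (I2), $t$ is a limit or a deep stage, so $f(t)$ is a limit. Four cases remain.
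\begin{itemize}
\item \emph{The predicate of $\alpha$ is covered by ($\ell$6).} That rule gives $f(\alpha)$.
\item \emph{$\alpha$ is a $\p{Prev}$-atom.} It is $\p{Prev}(w,s^K)$, or $\p{Prev}(s^i,s^{i-1})$ with $i>g$. In the second case $s^{i-1}$ is deep too, because the height $g$ is not used. So $f(\alpha)=\p{Prev}(w,w)$.
\item \emph{$\alpha$ is $\p{Ext}(t,v,c,u)$ or $\p{Out}(t,v,c,u)$.} If $t$ is a limit, then $u=v$ by (I3). Otherwise $v$ is the parent of $u$ and has height at least $g$. So $v$ is deep and $\pi(u)=\pi(v)$. In both cases $f(u)=f(v)$, and ($\ell$7) gives $f(\alpha)$.
\item \emph{$\alpha$ is $\p V_P(t,\vec u)$.} Then $P(\vec u)\in V(s^i)\cup O(s^i)$ for some seed $s$ and some $i>g$, where we use (I4) if $t$ is a limit. By~\eqref{eq:star} and ($\ell$8), $f(\alpha)\in I_\infty$.
\end{itemize}
Composing the match with $f$ shows that $I_\infty\models q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capture}]
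Assume (i). Then $\vdash$ is monotone, because rule bodies are non-empty and neither rules nor queries contain constants. Given $(\db,q)$, search in parallel for a match of $q$ in the chase and for a finite countermodel. One search succeeds, and the $\Gamma$-part of a finite countermodel is a separator.

Assume (ii). Let $U(\db)$ be the disjoint union of all $\hat q$ with $\db\vdash\hat q$. If $\db\not\vdash q$, then $U(\db)$ maps into a separator for $(\db,q)$, so $U(\db)\not\models q$. Our standing assumptions thus hold, and Corollary~\ref{cor:answers} and Proposition~\ref{prop:fc} give (i).
\end{proof}

\section{Why Separators Exist}\label{sec:separators}

It remains to find separators for tree-like universal models. The following theorem does not involve rules.

\begin{theorem}\label{thm:images}
Let $U$ be a tree-interpretable instance that closes tournaments. For every CQ $q$ with $U\not\models q$ there is a finite instance $M$ with $U\to M$ and $M\not\models q$.
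\end{theorem}

In its proof, instances may be uncountable. We first obtain a homomorphic image of bounded infinite size. This step needs no width assumption, and its argument goes back to Taylor's work on atomic compactness~\cite{Taylor1971}.

\begin{lemma}\label{lem:taylor}
If an instance $W$ over a finite signature closes tournaments, then it maps onto an instance $H$ that has at most $2^{\aleph_0}$ terms and satisfies the same CQs.
\end{lemma}
\begin{proof}
A match in a quotient of $W$ uses finitely many identifications. By Zorn's lemma, there is thus a maximal equivalence relation on terms whose quotient $H$ satisfies no new CQ. Well-order the terms of $H$.

Identifying two terms $a<b$ of $H$ makes a new CQ true, and finitely many atoms of $H$ are responsible. Read these atoms as a CQ $\varphi_{ab}(x,y)$, with $x$ for $a$ and $y$ for $b$. Then $H\models\varphi_{ab}(a,b)$ and $W\not\models\exists x\,\varphi_{ab}(x,x)$.

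By the Erd\H{o}s--Rado theorem~\cite{ErdosRado1956}, every colouring of the pairs of a set larger than $2^{\aleph_0}$ with countably many colours has an infinite homogeneous subset. If $H$ were that large, one CQ $\varphi$ would serve for all pairs of an infinite set. Then $H$, and hence $W$, would not close tournaments.
\end{proof}

Next we simplify the interpretation. Write $x\leq y$ if $x$ is an ancestor of $y$ or $x=y$, and write $(x,y]$ for the nodes $t$ with $x<t\leq y$. Given sets
\[
\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_e=T\setminus\{\text{root}\},
\]
write $x\leq_j y$ if $x\leq y$ and $(x,y]\subseteq X_j$. A \emph{pattern} is a CQ with a tuple of free variables, repetitions allowed, that has two kinds of atoms. Its unary atoms name arbitrary subsets of $T$. Its binary atoms are $\p{Child}(x,y)$, saying that $y$ is a child of $x$, and $x\leq_jy$. The binary atoms must form a tree on the variables, directed away from one root variable.

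\begin{lemma}\label{lem:patterns}
For every instance interpreted in $T$ there are sets $X_0,\dots,X_e$ as above such that each of its relations is defined by a finite union of patterns.
\end{lemma}
\begin{proof}[Proof sketch]
The composition method reduces MSO formulas to monoid values of paths. If the monoid is suitably re-enumerated at every node, the index of the running value changes only boundedly often along a path. Appendix~\ref{apx:patterns} gives the full proof.
\end{proof}

Fix these sets for $U$, and let $\lambda=2^{2^{\aleph_0}}$. Expand $(T,\p{Child},\leq)$ by a unary predicate for every subset of $T$, and let $\TT$ be a $\lambda^+$-saturated elementary extension of this structure. A \emph{type} is a complete $1$-type without parameters. It is determined by the unary predicates it contains. For a definable binary relation $S$, write $S(p,p')$ if $S$ relates some realization of $p$ to some realization of $p'$. Saturation gives:
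\begin{itemize}
\item[($\star$)] If $S(p,p')$, then every realization of $p$ has an $S$-successor realizing $p'$, and every realization of $p'$ has an $S$-predecessor realizing $p$.
\end{itemize}
In particular, $\leq_j$ is a preorder on types, and two $\leq_j$-predecessors of one type are $\leq_j$-comparable.

Let $\chi$ be any colouring of $\TT$ with at most $\lambda$ colours. Put
\[
\mathrm{Col}_j(b)=\{(l,\chi(b'))\mid j\leq l\leq e\text{ and }b\leq_l b'\},
\]
and write $b\sqsupseteq_jb'$ if $\mathrm{Col}_j(b)\supseteq\mathrm{Col}_j(b')$. The relation $\sqsupseteq_j$ is transitive, contains $\leq_j$, and is contained in $\sqsupseteq_{j+1}$. The next lemma is the core of the proof. It chooses one realization for each type so that relations between types are respected up to colour.

\begin{lemma}\label{lem:placement}
Let $j\leq e$, let $a$ be a node of $\TT$ outside $X_j$, and let $\Pi$ be a finite set of types, each realized by some $b$ with $a\leq_jb$. Then one can choose for each $p\in\Pi$ a realization $\gamma(p)$ with $a\leq_j\gamma(p)$ such that, for all $p,p'\in\Pi$:
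\begin{enumerate}[label=(\alph*),nosep]
\item if $\p{Child}(p,p')$ and $p'$ contains $X_j$, then $\gamma(p')$ is a child of $\gamma(p)$;
\item if $p\leq_ip'$ with $i\leq j$, then $\gamma(p)\sqsupseteq_i\gamma(p')$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
By induction on $j$, the types are placed from the root downwards. When several types are $\leq_j$-equivalent, we first descend until $\mathrm{Col}_j$ no longer shrinks. Appendix~\ref{apx:placement} gives the full proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:images}]
Suppose that $q$ holds in every finite $M$ with $U\to M$. We show that $U\models q$.

Let $W$ be the instance that the patterns of Lemma~\ref{lem:patterns} define in $\TT$. It satisfies the same CQs as $U$. Take $\eta\colon W\to H$ from Lemma~\ref{lem:taylor}, and extend $\eta$ to $\TT$ by a dummy value. Expand $\TT$ by a unary predicate for each fibre of $\eta$, and let $\chi(b)$ be the set of first-order formulas that $b$ satisfies in this expansion. The language has size $2^{\aleph_0}$, so $\chi$ has at most $\lambda$ colours.

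Given finitely many subsets of $T$, identify the terms of $U$ that lie in the same ones. The quotient is finite, so it satisfies $q$. By saturation, we can therefore choose a type $p_x$ for each variable $x$ of $q$ with the following property: for each atom $P(x_1,\dots,x_r)$ of $q$, there is an atom $P(b_1,\dots,b_r)$ of $W$ in which each $b_i$ realizes $p_{x_i}$. For each of these atoms of $W$, fix a pattern and a match that witness it. Let $\Pi$ be the set of types of all nodes in these matches. Lemma~\ref{lem:placement}, with $j=e$ and $a$ the root, yields $\gamma$.

Consider one of the matches. For a variable $y$ of its pattern, let $c_y=\gamma(p)$, where $p$ is the type of the value of $y$. Strengthen the pattern by the unary conditions $\eta(y)=\eta(c_y)$. We show, from the leaves upwards, that the strengthened subpattern rooted at $y$ has a match with $y\mapsto c_y$. The unary conditions on $y$ hold. Let $y'$ be a successor of $y$ in the pattern. By induction, the subpattern rooted at $y'$ matches at $c_{y'}$, and hence at every node of colour $\chi(c_{y'})$. If the connecting atom is $\p{Child}(y,y')$, then $c_{y'}$ is a child of $c_y$ by (a). If it is $y\leq_iy'$, then by (b) some node $c$ with $c_y\leq_ic$ has colour $\chi(c_{y'})$. The subpatterns of different successors share no variables, so their matches combine.

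Thus, for each atom $P(x_1,\dots,x_r)$ of $q$, there is an atom $P(d_1,\dots,d_r)$ of $W$ with $\eta(d_i)=\eta(\gamma(p_{x_i}))$ for all $i$. So $x\mapsto\eta(\gamma(p_x))$ is a match of $q$ in $H$, and hence $U\models q$.
\end{proof}

For finite treewidth the hypothesis on tournaments always holds. In this case the conclusion of Theorem~\ref{thm:images} can also be obtained from~\cite[Theorem~20]{Nesetril} by compactness.

\begin{lemma}\label{lem:tw}
Every instance $U$ of finite treewidth $b$ closes tournaments.
\end{lemma}
\begin{proof}
Let $\varphi(x,y)$ have $m$ variables. For $1\leq i<j\leq n$, let $h_{ij}$ be a match of $\varphi$ with $x\mapsto a_i$ and $y\mapsto a_j$. We may assume that the $a_i$ are distinct. Apply the finite canonical Ramsey theorem~\cite{ErdosRado1950} once for each variable. We may then assume, with $n>4m(b+1)$, that for each variable $z$ the value $h_{ij}(z)$ is either constant or an injective function of $i$, of $j$, or of $(i,j)$. The variables $x$ and $y$ are not constant. Join two non-constant variables by an edge if they share an atom.

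Suppose that a path joins $x$ to $y$. Its image under $h_{ij}$ is a walk from $a_i$ to $a_j$ in the Gaifman graph, and every term lies on at most $mn$ of these walks. The images of the $h_{ij}$ form a finite instance of treewidth at most $b$. So one can remove at most $b+1$ terms so that no remaining component contains more than $n/2$ of the $a_i$~\cite{Robertson1986}. At least $n^2/4$ walks meet the removed terms. This gives $n\leq4m(b+1)$, a contradiction.

So $x$ and $y$ lie in different components. Use $h_{23}$ on the component of $x$ and $h_{12}$ elsewhere. This is a match of $\varphi$, and it sends both $x$ and $y$ to $a_2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:fps}]
Let $\Gamma=\Sigma'$, and let $\db\vdash q'$ mean $\db,\rs\models q$. This relation is monotone, and the primed chase serves as $U(\db)$.

On input $(\db,q')$, let $\alg$ run two searches in parallel. The first looks for a match of $q$ in the chase, and answers ``yes'' if it finds one. The second enumerates all tuples of MSO formulas $(\psi_P)_{P\in\Sigma}$ and all finite instances $M$ over $\Sigma$ with $M\not\models q$. It asks whether, for some labelling of $T$, the interpreted instance $J$ satisfies $\rs$ and has $\db\to J\to M$. This is an MSO sentence about $T$, so it is decidable by Rabin's theorem~\cite{Rabin1969}. If it is true, then $\p{Ch}(\db,\rs)\to J\to M$, and $\alg$ returns the primed copy of $M$, which is a separator.

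Let $\rs^*$ be the ruleset $\sr$ computed from $\alg$. It is a reformulation of $\rs$ by Corollary~\ref{cor:answers}.

In Theorem~\ref{thm:fps}, (i) therefore implies (ii). Assume (ii), for any ruleset $\rs$, and suppose that $\varphi(x,y)$ witnesses a failure of (iii) for $\db$. By Theorem~\ref{thm:capture}, there is a separator $M$ for $\db$ and $\exists x\,\varphi'(x,x)$. It satisfies $\exists x_1\dots x_n\bigwedge_{i<j}\varphi'(x_i,x_j)$ for all $n\geq2$. When $n$ exceeds the number of terms of $M$, two of the $x_i$ have the same value, a contradiction.

If $\rs$ is \fps and (iii) holds, then each $\db$ has a tree-interpretable universal model that closes tournaments. By Theorem~\ref{thm:images}, the second search succeeds whenever the first does not. So $\rs^*$ is \fc by Proposition~\ref{prop:fc}.

Finally, a \bts ruleset is \fps, and it satisfies (iii) by Lemma~\ref{lem:tw}. This completes the proof of Theorem~\ref{thm:main}.
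\end{proof}

\section{Why the Copy Is Needed}\label{sec:copy}

Let $\rs_0$ be the \bts ruleset of~\cite{Source}:
\begin{gather*}
\p E(x,y)\to\exists z\;\p E(y,z),\qquad \p E(x,y)\to\p{Same}(y,y),\\
\p{Same}(y,y')\wedge\p E(x,y)\wedge\p E(x',y')\to\p{Same}(x,x').
\end{gather*}
The argument given there for $\rs_0$ extends to every ruleset that gives the same answers over the same signature.

\begin{proposition}\label{prop:copy}
Suppose that $\db,\sr\models q$ is equivalent to $\db,\rs_0\models q$ for all $\db$ and $q$ over $\Sigma=\{\p E,\p{Same},\p A\}$, where $\p A$ is unary. Then $\sr$ is not \fc.
\end{proposition}
\begin{proof}
Take $\db=\{\p A(a),\p{Same}(a,a),\p E(a,b)\}$ and $q=\exists x,y,z\;\p A(x)\wedge\p{Same}(y,x)\wedge\p E(z,y)$, as in~\cite{Source}. The chase of $\db$ and $\rs_0$ is an infinite $\p E$-path from $a$ with a $\p{Same}$-loop on each term. So $\db,\sr\not\models q$.

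Let $N$ be a finite model of $\db$ and $\sr$. It satisfies all CQs that hold in this chase. So it contains an $\p E$-walk $m_0,\dots,m_j$ of terms with $\p{Same}$-loops, where $\p A(m_0)$ holds and $m_i=m_j$ for some $i<j$. From $\p{Same}(m_j,m_i)$, the last rule of $\rs_0$ derives $\p{Same}(m_{j-i},m_0)$. Hence the $\Sigma$-part of $N$, read as a database, entails $q$ under $\rs_0$, and thus under $\sr$. As $N$ satisfies $\sr$, we get $N\models q$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the data and query signatures are kept apart, the Boolean CQ answers of every \bts ruleset are those of an \fc ruleset. Within \fps, the only obstruction to such a reformulation is a CQ that defines large tournaments and no loop. The counterexample of~\cite{Source} and the transitive closure of an infinite path thus fail to be \fc for different reasons: the first can be repaired by reformulating the rules, and the second cannot.

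Our result concerns expressive power. The ruleset $\rs^*$ simulates a decision procedure, and we claim neither that it is \bts nor that it preserves the complexity of query answering. We do not know whether every \bts ruleset has a reformulation that is both \bts and \fc. We also leave open whether one \fc ruleset can preserve the certain answers of all non-Boolean CQs without marking the answer tuple.

\section{AI Use Disclaimer}
This paper, including its proofs, was produced by an AI system. The authors of~\cite{Source} had no part in it.

\appendix
\section{Full Proofs}

\subsection{The Proof of Lemma~\ref{lem:tests}}\label{apx:tests}

\begin{proof}
Every argument place of $\ts$ has one of three sorts: \emph{positions} ($c$), \emph{data} ($a$) and \emph{sets} ($\sigma,\tau$). Within a rule, each variable occurs in places of one sort only. The predicates of $\Sigma$ have data places, and $\p{First}$, $\p{Next}$ and $\p{Last}$ have position places. Datalog rules collect their terms in $\p{Data}$ and $\p{Pos}$, respectively.

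\emph{The polynomial-time part.} On databases with a successor relation and its two endpoints, Datalog with negated input predicates expresses every polynomial-time query, and the program can be computed from a clocked machine~\cite{Papadimitriou1985,Dantsin2001}. On $L_n$, the complements of the input relations and of equality are definable without negation, using the transitive closure of $\p{Next}$. So we can compute Datalog rules over positions that define the following relations on every $L_n$:
\begin{itemize}[nosep]
\item $\p{Non}_A(\vec c)$, which holds if $A(\vec c)\notin\db_n$;
\item $\p{Sep}_P(\vec c)$, which holds if $n$ is not negative or $P(\vec c)$ belongs to the separator;
\item $\p{Qry}_P(\vec c)$, which holds if $n$ is positive and $P(\vec c)\in q_n$.
\end{itemize}

\emph{Sets.} We generate sets of pairs as in~\cite{Kroetzsch2019}. Write $\p{In}(\sigma,c,a)$ for $\p{Add}(\sigma,c,a,\sigma)$.
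\begin{align*}
\p{First}(c)&\to\exists\sigma\;\p{Empty}(\sigma)\wedge\p{Set}(\sigma)\\
\p{Set}(\sigma)\wedge\p{Pos}(c)\wedge\p{Data}(a)&\to\exists\tau\;\p{Add}(\sigma,c,a,\tau)\wedge\p{In}(\tau,c,a)\wedge\p{Set}(\tau)\\
\p{In}(\sigma,c,a)\wedge\p{Add}(\sigma,c',a',\tau)&\to\p{In}(\tau,c,a)
\end{align*}

\emph{Homomorphism tests.} The remaining rules are Datalog. Their bodies use disjunctions and universal quantifiers over positions as abbreviations. A formula $\forall c\,\psi$ is evaluated by an auxiliary predicate that walks from $\p{First}$ along $\p{Next}$ to $\p{Last}$ and checks $\psi$ at each step. Its parameters range over $\p{Pos}$, $\p{Data}$ and $\p{Set}$. Let $\mathit{Img}_A(\sigma,\vec c)$ abbreviate $\exists\vec a\,(A(\vec a)\wedge\bigwedge_i\p{In}(\sigma,c_i,a_i))$.
\begin{align*}
\mathit{Img}_A(\sigma,\vec c)\wedge\p{Non}_A(\vec c)&\to\p{Bad}(\sigma)\\
\p{Data}(a)\wedge\forall c\,\exists\tau\,(\p{Add}(\sigma,c,a,\tau)\wedge\p{Bad}(\tau))&\to\p{Bad}(\sigma)\\
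\p{Empty}(\sigma)\wedge\p{First}(c)\wedge\p{Add}(\sigma,c,a,\tau)&\to\p{Fun}(\tau,c)\\
\p{Fun}(\sigma,c)\wedge\p{Next}(c,c')\wedge\p{Add}(\sigma,c',a,\tau)&\to\p{Fun}(\tau,c')\\
\p{Fun}(\sigma,c')\wedge\p{Last}(c')\wedge\textstyle\bigwedge_{A\in\Sigma}\forall\vec c\,(\p{Non}_A(\vec c)\vee\mathit{Img}_A(\sigma,\vec c))&\to\p{Good}(\sigma)\\
\p{Sep}_P(\vec c)&\to\p{Up}_P(\vec c)\\
\p{Empty}(\sigma)\wedge\p{Bad}(\sigma)\wedge\textstyle\bigwedge_i\p{Pos}(c_i)&\to\p{Up}_P(\vec c)\\
\p{Good}(\sigma)\wedge\p{Qry}_P(\vec c)&\to\p{Low}_P(\vec c)
\end{align*}

Property (T1) is clear. For (T2), apply only active triggers, and exhaust the Datalog rules before each application of an existential rule. New nulls occur only in set places, so the pairs $(c,a)$ range over a fixed finite set. The first existential rule fires at most once. The second gives each $\sigma$ at most one child for each pair. A child $\tau$ created for $(c,a)$ satisfies $\p{In}(\tau,c,a)$, and so do its descendants. Their triggers for $(c,a)$ are therefore inactive. No pair repeats along a branch, so the derivation is finite.

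For (T3), the claim about terms of $L$ follows from the sorts. Consider first the derivation just described, started from the disjoint union of $L_n$ and $\db$. Its nulls correspond to the repetition-free sequences of pairs $(c,a)$, where $c\in[n]$ and $a$ is a term of $\db$. The atom $\p{Add}(\sigma,c,a,\tau)$ holds exactly if $\tau$ extends $\sigma$ by $(c,a)$, or if $\tau=\sigma$ contains $(c,a)$.

Call $\sigma$ \emph{extendible} if some map $h$ from the terms of $\db$ to $[n]$ satisfies $h(\db)\subseteq\db_n$ and has $h(a)=c$ for all $(c,a)$ in $\sigma$. By induction on the derivation, no extendible $\sigma$ is in $\p{Bad}$. Conversely, suppose that $\sigma$ pairs each $a$ with at most one $c$ and is not extendible. Then $\p{Bad}(\sigma)$ follows by induction on the number of unpaired terms of $\db$: the first rule for $\p{Bad}$ applies if there is none, and the second applies otherwise. So the empty sequence is in $\p{Bad}$ exactly if $\db\not\to\db_n$, and the $\p{Up}$-atoms describe $M_n(\db)$.

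The atom $\p{Fun}(\sigma,n)$ holds exactly for the sequences $(0,a_0),\dots,(n,a_n)$. Such a sequence is in $\p{Good}$ exactly if $i\mapsto a_i$ maps $\db_n$ into $\db$. For positive $n$ the database $\db_n$ is non-empty, so every homomorphism $\db_n\to\db$ extends to $[n]$. Hence the $\p{Low}$-atoms describe $C_n(\db)$.

Finally, let $L\leftrightarrow L_n$, and let $J$ be as in (T3). Since the rules are sorted, occurrences of one term in places of different sorts can be treated as different terms. The two inputs are then homomorphically equivalent. Both derived instances satisfy $\ts$, so each maps into the other. This gives (T3).
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:patterns}}\label{apx:patterns}

The enumeration used below is a variant of the devices of Colcombet~\cite{Colcombet2007} and of Boja\'nczyk and Parys~\cite{Bojanczyk2011}.

\begin{proof}
Let $r$ bound the quantifier ranks of the formulas $\psi_P$. We use the composition theorem for MSO (see~\cite{Makowsky2004}): when a tree or context is plugged into a context, or two trees are joined below a labelled root, the rank-$r$ theory of the result is determined by the rank-$r$ theories of the parts and the label. For $x\leq y$, let $\mu(x,y)$ be the rank-$r$ theory of the labelled subtree at $x$ in which the subtree at $y$ is replaced by a hole. Theories of contexts form a finite monoid $\mathbb M$, and $\mu(x,z)=\mu(x,y)\,\mu(y,z)$ for $x\leq y\leq z$.

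Given a tuple $\vec t$, let $Z$ be its closure under greatest common ancestors. Describe $\vec t$ by a conjunction that has a variable for the root of $T$, one for each $z\in Z$, and one for each child of each $z\in Z$. The conjunction states:
\begin{itemize}[nosep]
\item that the first variable is the root, and the value of $\mu$ from there to the topmost node of $Z$;
\item the label of each $z\in Z$, and which variables are its left and right child;
\item for each such child $y$, the value of $\mu$ from $y$ to the topmost node of $Z$ in the subtree at $y$, or the rank-$r$ theory of that subtree if it contains no node of $Z$.
\end{itemize}
There are finitely many descriptions. By composition, two tuples that satisfy the same description agree on $\psi_P$. A description is a pattern, except for its atoms of the form ``$x\leq y$ and $\mu(x,y)=m$''. It remains to define these by finite unions of path-shaped patterns.

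Let $e=|\mathbb M|$. At each node $t$ we fix an enumeration $m^t_1,\dots,m^t_e$ of $\mathbb M$. At the root it is arbitrary. For a child $t$ of $s$, list $m^s_1\mu(s,t),\dots,m^s_e\mu(s,t)$, keep the first occurrence of each element, and append the missing elements. Define $f_t$ by $m^s_i\mu(s,t)=m^t_{f_t(i)}$. Then $f_t(i)\leq i$, with equality exactly if the first $i$ products are distinct. So the sets
\[
X_{e+1-i}=\{t\neq\text{root}\mid f_t(i)=i\}\qquad(1\leq i\leq e),
\]
together with $X_0=\emptyset$, form a chain of the required kind.

As $t$ moves from $x$ down to $y$, the index of $\mu(x,t)$ in the enumeration at $t$ is updated by $f_t$. It never increases, so the path splits into at most $e$ stretches of constant index. A stretch of index $i$ is described by one atom $\leq_{e+1-i}$. A drop from $i$ to $i'$ is described by a $\p{Child}$-atom and the unary condition $f_t(i)=i'$. The index of the identity at $x$ and the index of $m$ at $y$ are unary conditions too. The union over all strictly decreasing sequences of indices defines the atom.
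\end{proof}

\subsection{The Proof of Lemma~\ref{lem:placement}}\label{apx:placement}

\begin{proof}
We use induction on $j$. The relation $\leq_0$ is equality, so for $j=0$ we take $\gamma(p)=a$.

Let $j>0$, and write $\preceq$ for $\leq_j$. A \emph{head} is a node outside $X_{j-1}$. In particular, $a$ is a head. Every node $b$ has a unique head $r(b)$ with $r(b)\leq_{j-1}b$. The function $r$ and the parent function are definable, so they act on types. Call $(p,p')$ a \emph{step} if $\p{Child}(p,p')$ and $p'$ contains $X_j$.

\emph{Near and far pairs.} For each pair $p\preceq p'$ in $\Pi$, use ($\star$) to fix realizations $b$ and $b'$ with $a\preceq b\preceq b'$. The pair is \emph{near} if $(b,b']$ contains finitely many heads, and \emph{far} otherwise. For each near pair, add to $\Pi$ the types of these heads and of their parents. Close the resulting set under $r$, and call it $\Pi^+$. It is finite, and each of its types has a realization $\succeq a$. Each near pair is connected in $\Pi^+$ by a directed sequence of steps and $\leq_{j-1}$-pairs.

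\emph{Clusters.} Link each $p\in\Pi^+$ to $r(p)$, and link the two members of each step in $\Pi^+$. Call the connected components \emph{clusters}. For types of heads $\rho,\rho'\in\Pi^+$, draw an arc from $\rho$ to $\rho'$ if $\Pi^+$ contains a step $(p,\rho')$ with $r(p)=\rho$. Each $\rho'$ has at most one such $p$. Every other step $(p,p')$ satisfies $r(p)=r(p')$.

The arcs form no directed cycle. Indeed, for each $m$, unary predicates record the number of heads above a node modulo $m$, and this residue grows by one along an arc. So the types of heads in a cluster $Z$ form a tree. Its root $\rho_Z$ satisfies $\rho_Z\preceq p$ for all $p\in Z$.

Given any realization $b$ of $\rho_Z$, we \emph{place $Z$ at $b$} by descending this tree. Suppose that a realization $c$ of a type of heads $\rho$ has been chosen. By ($\star$), the induction hypothesis applies to $c$ and $\{p\in\Pi^+\mid r(p)=\rho\}$, and it defines $\gamma$ on this set. Here $\gamma(\rho)=c$, because $c$ is the only head $c'$ with $c\leq_{j-1}c'$. For an arc given by a step $(p,\rho')$, continue from a child of $\gamma(p)$ that realizes $\rho'$. All values of $\gamma$ on $Z$ are $\succeq b$.

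Wherever the clusters are placed, (a) holds on $\Pi^+$. So does (b) for $i<j$, since $p\leq_ip'$ implies $r(p)=r(p')$. By transitivity of $\sqsupseteq_j$, condition (b) with $i=j$ then holds for near pairs. Only the far pairs remain.

Let $(p,p')$ be far, with $p\in Z$, $p'\in Z'$ and fixed realizations $b\preceq b'$. Finitely many applications of $r$ and of the parent function lead from $b'$ to a realization of $\rho_{Z'}$. They pass only finitely many heads, so this realization lies in $(b,b']$. Hence
\begin{equation}\label{eq:far}
\rho_Z\preceq p\preceq\rho_{Z'}.
\end{equation}

\emph{Placing the clusters.} Group the clusters by the $\preceq$-equivalence class of $\rho_Z$, and treat the groups in a linear order that extends $\preceq$. We maintain that all chosen values are $\succeq a$, and that (b) holds for every far pair whose second member has been placed. By~\eqref{eq:far}, the first member of such a pair has been placed too.

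Consider the next group. Let $\mathcal E$ be its equivalence class of types, and let $\rho$ be one of its roots $\rho_Z$. Let $\Delta$ be the set of types $p$ from earlier groups that form a far pair $(p,p')$ with some $p'$ of this group. By~\eqref{eq:far}, all members of $\Delta$ are $\preceq\rho$, so they are pairwise comparable. If $\Delta\neq\emptyset$, let $p^*$ be a $\preceq$-greatest member and put $c=\gamma(p^*)$. Otherwise put $c=a$. In both cases $\rho$ has a realization $\succeq c$.

We claim that $\rho$ has a realization $b_0\succeq c$ such that $\mathrm{Col}_j(b)=\mathrm{Col}_j(b_0)$ for all $b\succeq b_0$ whose type is in $\mathcal E$. Suppose not. Then from every realization of $\rho$ that is $\succeq c$ we can descend to a node with type in $\mathcal E$ and strictly smaller $\mathrm{Col}_j$. By ($\star$), we can descend further to a realization of $\rho$. We repeat this $\lambda^+$ times. At limit ordinals, saturation provides a realization of $\rho$ that is $\succeq$ all earlier ones. This yields a strictly decreasing sequence of length $\lambda^+$ of subsets of a set of size at most $\lambda$, which is impossible.

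Place each cluster $Z$ of the group at a realization of $\rho_Z$ that is $\succeq b_0$. Such a realization exists by ($\star$). Let $(p,p')$ be a far pair with $p'$ in this group. Then $b_0\preceq\gamma(p')$, and there are two cases.
\begin{itemize}
\item \emph{$p$ belongs to this group.} By~\eqref{eq:far}, $p\in\mathcal E$. So $\mathrm{Col}_j(\gamma(p))=\mathrm{Col}_j(b_0)\supseteq\mathrm{Col}_j(\gamma(p'))$.
\item \emph{$p\in\Delta$.} The pair $p\preceq p^*$ lies in $\Pi$ and was placed earlier. Whether it is near or far, $\gamma(p)\sqsupseteq_j\gamma(p^*)$. Since $\gamma(p^*)\preceq b_0\preceq\gamma(p')$, we get $\gamma(p)\sqsupseteq_j\gamma(p')$.
\end{itemize}
After the last group, the restriction of $\gamma$ to $\Pi$ is as required.
\end{proof}

\end{document}
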